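# Training Looped Transformers That Never Overthink

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped transformer trained with few loops can often solve harder inputs with more loops, until further iteration destroys its answer. Yang et al. (2026) proved that such a finite extrapolation window arises for linear attention on graph connectivity. *Can gradient training produce a block whose window never closes?* We prove that it can, for every task defined by Horn rules with two premises. These tasks include connectivity, directed reachability, group word problems, and context-free parsing.

Our block uses softmax attention with nonnegative weights, a sink, and a confidence gate. We train it by projected minibatch descent, differentiating the last loop only. The initialization, the finite training set, and the training depth are arbitrary. After finitely many updates, the block solves every test instance whose answer is determined by the easy training examples, whatever its size, at all sufficiently large depths. No learner can guarantee more from those examples. The result covers ordinary cross-entropy, and a class weight makes training polynomial-time at fixed depth and bounded label density. Full backpropagation succeeds under an additional data condition and can be trapped without it. For connectivity, one four-vertex training graph gives the exact window $[\lceil\log_2\operatorname{diam}G\rceil,\infty)$ on every graph $G$.

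## 1 Introduction

Weight sharing lets a network run for longer at test time than it did in training. This can transfer a solution from easy instances to hard ones (Schwarzschild et al., 2021) and improve language models without adding parameters (Geiping et al., 2025). It also lets small errors accumulate. The resulting loss of accuracy is called overthinking (Bansal et al., 2022).

Two recent analyses of graph connectivity trace the errors to training itself. Ye et al. (2026) show that graphs too hard for the available depth reward a degree heuristic. Yang et al. (2026) show that a looped linear-attention block learns a bias that compensates for unfinished propagation. Repetition amplifies this bias, so the block succeeds on a disconnected graph only within a finite window of depths. Their analysis uses population gradients and symmetric initialization. They leave open softmax attention, finite samples, and other tasks.

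These results suggest a basic question: *must training at a fixed depth limit how long the trained block can be run?*

We show that it need not. Our block passes a prediction to the next loop only when it is confident. We prove that, after an initial phase, training keeps every wrong prediction on the training set below that confidence level. The correct inference rules then cross it, one level of derivation at a time. Heuristics may still be fitted, but they do not compound. Our contributions are:

- **Global convergence.** From every initialization and on every finite training set, the weights enter and remain in an explicit set (Theorem 1). We use no symmetry, no infinite-width limit, and no targets for intermediate loops.
- **An infinite window.** The trained block is eventually and permanently correct on every instance determined by the easy examples (Theorem 2). Harder training examples never remove an instance from this guarantee. Theorem 3 gives sample bounds.
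- **A benefit of truncated backpropagation.** On some training sets, the exact gradient is trapped from a constant fraction of initializations, while the one-step gradient always succeeds (Proposition 1).
- **Exact windows for concrete tasks.** With the node tokens and short-path data of Yang et al. (2026), $O(\log N)$ examples suffice for all $N$-vertex graphs. With pair or interval tokens, one trained block handles all input sizes (Examples 1–3).

We know of no earlier global training guarantee for a looped attention model that covers a general class of algorithms, unbounded input size, and unbounded test depth.

## 2 Related Work

**Expressivity.** Logarithmic depth suffices for transformers to represent connectivity (Sanford et al., 2024; Merrill and Sabharwal, 2025). Mejri (2026) constructs weights for a differentiable operator that executes Horn programs, and notes that convergence of gradient descent to them is not established. We prove convergence for a different block.

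**Learning algorithms that extrapolate.** Nerem et al. (2025) and Wittig et al. (2026) prove size generalization for graph networks, conditional on reaching small regularized loss on suitable data. Fetrat Qharabagh et al. (2026) learn local instructions exactly in the infinite-width regime. Ma and Sojoudi (2026) analyze gradient flow on depth-first-search traces, with symmetric data and initialization and a fixed vertex set. We analyze a finite looped network from arbitrary initialization, using only final answers.

**Rule learning.** Horn rules can be learned by symbolic methods (Valiant, 1984; Angluin et al., 1992). Our use of refuted rules follows Valiant's elimination algorithm, and our notion of a determined instance comes from version spaces (Mitchell, 1982). Evans and Grefenstette (2018) learn rules by gradient descent. Tena Cucala et al. (2022) relate graph networks with nonnegative weights to Datalog. Our contribution is the convergence proof for the looped gradient dynamics.

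**Architecture and truncated gradients.** We borrow attention sinks (Xiao et al., 2024), logarithmic logit scaling (Chiang and Cholak, 2022), input injection (Bansal et al., 2022), triangular attention (Bergen et al., 2021), and projection onto nonnegative weights (Ye et al., 2026). The one-step gradient is the finite-depth form of Jacobian-free backpropagation (Fung et al., 2022). Truncation is commonly justified by contraction, which makes it approximate the full gradient (Miller and Hardt, 2019; Movahedi et al., 2026). Our block need not be contractive.

## 3 Problem Setting

**Rule-based tasks.** Fix $d$ channels and $H$ heads. An instance has a finite set of tokens. A *fact* $f=(u,a)$ states that token $u$ has property $a\in[d]$. The instance specifies a set $X$ of *given* facts and an attention pattern. The pattern assigns each fact a head $h(f)\in[H]$ and a possibly empty set $\mathcal K(f)$ of *keys*, which are ordered pairs of tokens.

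In ordinary masked self-attention, the keys of $(u,a)$ have the form $(u,v)$. In triangular attention, token $(i,j)$ has the keys $((i,k),(k,j))$. We write $X$ for the whole instance when the pattern is understood.

A *rule* is a triple $r=(h,a,b)\in[H]\times[d]\times[d]$, so there are $D=Hd^2$ rules. It *fires at $f$ from* a set of facts $Z$ if $h(f)=h$ and some key $(v,w)\in\mathcal K(f)$ has both premises $(v,a)$ and $(w,b)$ in $Z$. We omit $h$ when $H=1$. A *program* $R$ is a set of rules. Put
$$
R^0(X)=X,\qquad R^{t+1}(X)=X\cup\{f:\text{some rule of $R$ fires at $f$ from }R^t(X)\}.
$$
These sets increase to a limit $R^\infty(X)$. Let $\mathsf{Hard}_R(X)$ be the first $t$ at which the limit is reached. The task is to output $Y=R_*^\infty(X)$ for an unknown program $R_*$. Facts in $Y$ are *true* and the others are *false*.

**Looped attention model.** The parameters are $H$ matrices $W_h\in[0,5]^{d\times d}$, viewed together as $W\in\Omega=[0,5]^D$. The state gives each token a vector $x_u\in[0,1]^d$. Let $n\ge4$ bound the number of keys per fact. Fix $\gamma\ge1$ and set $\beta=\gamma\log n$. For a key $k=(v,w)$ of $f$, define
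$$
s_{f,k}(x)=x_v^\top W_{h(f)}x_w,\qquad
p_f(x)=\frac{\sum_k e^{\beta s_{f,k}}}{n^3+\sum_k e^{\beta s_{f,k}}},\qquad
z_f(x)=\frac1\beta\log\sum_k e^{\beta s_{f,k}}. \tag{1}
$$
Thus $p_f$ is the output of a softmax head in which each key has value one, and a sink with logit $3\log n$ has value zero. The quantity $z_f$ is an increasing affine function of the log-odds of $p_f$. It equals $-\infty$ when $f$ has no keys.

Starting from $x^0=\mathbf 1_X$, the block iterates
$$
x_f^{t+1}=\begin{cases}1,&f\in X,\\ \varphi(z_f(x^t)),&f\notin X,\end{cases}
\qquad \varphi(z)=\min\Big\{1,\max\Big\{0,\frac{z-2}{2}\Big\}\Big\}. \tag{2}
$$
The gate $\varphi$ starts to open at log-odds $(2\gamma-3)\log n$. Hence $\gamma$ sets the confidence needed to pass a prediction on.

**Supervision and training.** The data are finitely many pairs $(X_i,Y_i)$ with $Y_i=R_*^\infty(X_i)$, all run with a common $n$. Only loop $K\ge1$ is supervised:
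$$
\mathcal L_i(W)=-\sum_{f\in Y_i\setminus X_i}\log p_f(x^{K-1})-\lambda\sum_{f\notin Y_i}\log\big(1-p_f(x^{K-1})\big). \tag{3}
$$
Here $\lambda\ge1$ is a class weight, and $\lambda=1$ gives ordinary cross-entropy.

The *full gradient* differentiates through all loops, taking $\varphi'=0$ at the two corners. The *one-step gradient* treats $x^{K-1}$ as constant. Each epoch partitions the examples into batches in any way. For each batch, we subtract $\eta$ times the summed gradient and project onto $\Omega$. This includes shuffled SGD and full-batch descent.

**Inference.** We freeze $W$, choose $n$ for the test instance, and output $\widehat Y(T)=\{f:x_f^T>1/2\}$. The *window* of the instance is the set of $T$ with $\widehat Y(T)=Y$.

## 4 Training Dynamics

**Two programs defined by the data.** A rule is *valid* if, for every $i$, it fires at no false fact from $Y_i$. Let $R_{\rm val}$ be the set of valid rules, which contains $R_*$. Write $X_i^t=R_{\rm val}^t(X_i)\subseteq Y_i$, and define
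$$
\begin{aligned}
R_-&=\{r\in R_{\rm val}:\text{for some $i$, $r$ fires at a fact outside $X_i$ from }X_i^{K-1}\},\\
R_+&=\{r:\text{for every $i$, $r$ fires at no fact outside $Y_i$ from }X_i^{K-1}\}.
\end{aligned}
$$
The rules in $R_-$ are used within the training depth, and those in $R_+$ are not refuted within it. We have $R_-\subseteq R_{\rm val}\subseteq R_+$.

Let $M$ be the total number of facts in the training set. Let the *label density* $\omega\ge1$ bound the number of true facts at any training token. Set
$$
J=(6d^2)^K,\qquad P=16d^2n^3MJ,\qquad \Lambda=6400\,d^6n^3DJP,\qquad \rho=n^{-10\gamma\omega^2}.
$$

**Theorem 1 (Global convergence).** *Suppose $\lambda\gamma\ge\Lambda$ and $0<\eta\le\rho/(2\lambda\beta P^2)$. Assume one of the following.*

*(a) Training uses the one-step gradient.*

*(b) Training uses the full gradient, $\gamma=1$, and every invalid rule fires at a false fact from some training input $X_i$.*

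*Then, for every initialization in $\Omega$ and every batch schedule, all iterates after $(K+2)\lceil5/(\eta\rho)\rceil$ epochs satisfy*
$$
W_r\ge\frac92\quad(r\in R_-),\qquad W_r\le\frac1{2d^2}\quad(r\notin R_+). \tag{4}
$$

Case (a) puts no condition on the training instances. The data condition in (b) can always be met without new labels, by adding each solved instance $(Y_i,Y_i)$ to the training set.

**Why training converges.** The difficulty is that the model generates its own inputs. Learning a correct rule creates new premises, which can activate an incorrect rule. The resulting false facts then cause correct rules to be penalized, so training could cycle.

We exclude this by comparing two speeds. A weight that is not already tiny can only rise slowly. Whenever a false fact has an appreciable score, some weight falls faster by a factor proportional to $\lambda\gamma$. For $\lambda=1$, this asymmetry comes from cross-entropy itself, whose gradient vanishes on confident correct predictions but not on confident errors.

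The total weight is bounded, so each episode of fast decrease is short. The network is monotone in its weights, so false scores can rise only slightly during such an episode. After an initial phase, they therefore never reach the gate. Valid rules then grow in the order in which their premises become available. Appendix A gives the proof.

**The role of the assumptions.** Neither the condition on $\lambda\gamma$ nor the data condition in (b) can simply be dropped. Appendix C proves the following.

**Proposition 1 (Two ways to fail).**

*(i) For $\lambda=\gamma=K=1$, there is a connectivity example on which every fixed point of training has an empty window.*

*(ii) For $\gamma=1$ and $K=2$, there is an example of hardness one with the following property. For all sufficiently large $\lambda$ and all $\eta\le1/\lambda$, full-gradient training leaves its window empty forever, from at least $8\%$ of the initializations in $\Omega$ by volume.*

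By Theorem 2 below, the one-step gradient solves the example in (ii) from every initialization.

## 5 Extrapolation

We first describe the trained block at every test depth, then identify the instances it solves. The proofs are in Appendix B.

### 5.1 The trained block at arbitrary depth

**Proposition 2 (Two-sided simulation).** *Suppose $W\in\Omega$ satisfies (4). For every instance $X$ and every $T\ge0$,*
$$
\mathbf 1_{R_-^T(X)}\ \le\ x^T\ \le\ \mathbf 1_{R_+^T(X)}. \tag{5}
$$
*This remains true if an adversary changes every $z_f$ by up to $1/2$ at every loop.*

*Proof idea.* One rule of weight at least $9/2$ opens the gate completely. All refuted rules together cannot begin to open it. Their errors are therefore erased at each loop.

### 5.2 From easy examples to all determined instances

Call an example *easy* if $\mathsf{Hard}_{R_*}(X_i)\le K-1$. A program $R$ is *consistent* if $R^\infty(X_i)=Y_i$ on all easy training examples. A test instance is *determined* if all consistent programs give it the same answer.

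**Theorem 2 (Infinite extrapolation window).** *Train as in Theorem 1, and let $X$ be any determined instance, with answer $Y$. Then $\widehat Y(T)\subseteq Y$ for every $T$, and*
$$
\widehat Y(T)=Y\qquad\text{for all }T\ge\mathsf{Hard}_{R_-}(X).
$$
*This endpoint is at most $|Y\setminus X|$. It is at most $\mathsf{Hard}_{R_*}(X)$ if $R_*\subseteq R_-$.*

If $X$ is not determined, two programs agree on the easy examples and disagree on $X$. No learner given those examples can be correct for both. In this sense, training extrapolates as far as the easy examples permit.

The usual counting argument (Blumer et al., 1987) now gives sample bounds. For a distribution $\mathcal D$ on instances, put
$$
\operatorname{err}(R)=\Pr_{X\sim\mathcal D}\big[X\text{ is easy and }R^\infty(X)\ne R_*^\infty(X)\big].
$$

**Theorem 3 (Random training sets).** *Train as in Theorem 1 on $m$ independent examples from $\mathcal D$. Let $\zeta\in(0,1)$ and $\theta=(D\log2+\log(1/\zeta))/m$. With probability at least $1-\zeta$, both statements hold.*

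1. *The probability that a fresh instance is easy but fails to be solved at all large depths is at most $2\theta$.*
2. *Let $\mathcal T$ be any family of test instances. If every program that is wrong somewhere on $\mathcal T$ has $\operatorname{err}(R)\ge\theta$, then Theorem 2 applies to every instance in $\mathcal T$.*

In the examples, $\operatorname{diam}G$ is the largest finite distance in $G$, taken to be at least one. Training is as in Theorem 1.

**Example 1 (From short paths to all graphs on $N$ vertices).** Use $N$ node tokens, $d=N$, and one dense matrix $W$. Fact $(i,j)$ says that $i$ and $j$ are connected. It is given when they are equal or adjacent. Its only key is $(i,j)$, so its score is $(xWx^\top)_{ij}$ and the softmax reduces to a sigmoid. The target consists of the rules $(a,a)$. After $t$ rounds it derives exactly the pairs at distance at most $2^t$.

Let $L\ge3$ divide $N$, with $N\ge2L$. Train on $m\ge3\log(N^2/\zeta)$ independent uniform relabelings of $N/L$ disjoint $L$-vertex paths. In one sample:

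- With probability at least $1/3$, a vertex $a$ is interior to its path. Rule $(a,a)$ then fires from the input at the pair formed by its two neighbors.
- With probability at least $1/2$, two vertices $a\ne b$ lie on different paths. Rule $(a,b)$ then fires at the false fact $(a,b)$ from the given facts $(a,a)$ and $(b,b)$.

Except with probability $N^2(2/3)^m\le\zeta$, each of these events occurs in some sample. Then $R_-=R_+=R_*$, and the data condition in Theorem 1(b) holds. By (5), for any $K\ge1$, every graph on $N$ vertices has window exactly
$$
\{T:T\ge\lceil\log_2\operatorname{diam}G\rceil\}. \tag{6}
$$

**Example 2 (From one graph to all sizes).** Use triangular attention on pair tokens, with one head and two channels. Channel $\top$ is given everywhere and has no keys. Channel $\mathsf C$ records connectivity and is given on edges and on the diagonal. The target rule is $(\mathsf C,\mathsf C)$. The other three rules express constant and degree-based heuristics.

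Train on the path $1$–$2$–$3$ together with an isolated vertex $4$. From the input, the target rule fires at $(1,3)$ and the other three rules fire at $(1,4)$. Hence $R_-=R_+=R_*$, and the data condition in Theorem 1(b) holds. The window is (6) for every graph of every size. The same weights solve directed reachability with the same window.

**Example 3 (From short words to long words).** Let the channels and heads be the elements of a finite group. Tokens are the intervals of a word over a generating alphabet. Fact $(I,c)$ says that interval $I$ has product $c$. It uses head $c$, and its keys are the splits of $I$ into two nonempty intervals. Only single letters are given, and the target rules are $(ab,a,b)$.

Represent each element $a$ by a nonempty word $u_a$ of length at most $2^{K-1}$. Train with the one-step gradient on the $d^2$ words $u_au_b$. The products of $u_a$ and $u_b$ are derived within $K-1$ rounds. Rule $(c,a,b)$ is therefore used if $c=ab$ and refuted otherwise. Again $R_-=R_+=R_*$, so every word of length $L$ has window $\{T:T\ge\lceil\log_2L\rceil\}$.

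Here a rule whose premises are not letters can be learned only after the block has learned to derive those premises. Replacing the multiplication table by a grammar in Chomsky normal form gives context-free parsing, to which Theorems 2 and 3 also apply.

### 5.3 The cost of training

With $\gamma=1$, $\lambda=\Lambda$, and the largest permitted step size, the number of epochs is polynomial in $M$, $D$, $(6d^2)^K$, and $n^{\omega^2}$. Training thus takes polynomial time for fixed $K$ and $\omega$. The three examples have $\omega=L$, $2$, and $1$, respectively.

With ordinary cross-entropy, we take $\gamma=\Lambda$ and use the one-step gradient. The bound is then finite but exponential in $\Lambda$, because the gradient on a correct rule is very small by the time it reaches the gate. In both cases, the bound depends only on the training problem.

## 6 Conclusion & Limitations

Training at a fixed depth need not impose a maximum test depth. For a monotone softmax block with a confidence gate, gradient training converges globally and recovers everything that the easy examples determine. The window has no upper endpoint, and this holds for a class of tasks well beyond connectivity.

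The result depends on the architecture and does not remove the finite window of the block studied by Yang et al. (2026). We train nonnegative attention matrices and fix the values, gate, and attention pattern. Every channel is labeled at the final loop, without noise. For connectivity this is just the answer, but for words it includes all intervals. Our constants are large and are not practical hyperparameter recommendations. Signed weights, unlabeled scratch channels, and polynomial training time for unweighted cross-entropy remain open.

## Appendix A Training: Supporting Results and Proofs

Define
$$
\delta=\frac1{2d^2},\qquad \varepsilon=\frac{\delta}{8J},\qquad \kappa=\frac{\delta^2}{20n^3},\qquad \Delta=\eta\lambda\beta\kappa,\qquad E=\Big\lceil\frac5{\eta\rho}\Big\rceil .
$$
Then $P=Mn^3/\varepsilon$ and $\Lambda\kappa=40DJP/\delta$. Since $\beta\ge\gamma\ge1$, the hypotheses of Theorem 1 give
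$$
\max\{\eta P,\eta\beta M\}\le\frac\varepsilon2,\qquad
\max\{\varepsilon,\Delta\}\le\frac{\delta^2}4,\qquad
\Delta\ge\frac{40DJ\eta P}{\delta}. \tag{7}
$$
In particular, $J(\varepsilon+\eta P)\le\delta/4$. Because a fact has at most $n$ keys and $\beta\ge\log n$,
$$
\max_k s_{f,k}\le z_f\le\max_k s_{f,k}+1. \tag{8}
$$

For $r=(h,a,b)$ and $k=(v,w)$, put $\mu_{r,f,k}=\mathbf 1\{h(f)=h\}\,x_{v,a}x_{w,b}$. Then $s_{f,k}=\sum_rW_r\mu_{r,f,k}$, and this sum has at most $d^2$ nonzero terms. *Terminal* scores and features are those evaluated at $x^{K-1}$.

### A.1 Monotonicity of the forward map

**Lemma 1.** *For $W\in\Omega$, the state $x^t$ is nondecreasing in $t$. If $W'\in\Omega$ and $W'\le W+c$ entrywise with $c\ge0$, then every terminal score satisfies $s(W')\le s(W)+Jc$. Under full differentiation, terminal scores and features satisfy*
$$
0\le\partial_r s\le J,\qquad 0\le\partial_r\mu\le J/d^2.
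$$

*Proof.* The update (2) is nondecreasing in the state, and $x^1\ge x^0$. This proves the first claim.

Let $\sigma_t\ge0$ bound the increase, from $W$ to $W'$, of all scores evaluated at $x^t$. We may take $\sigma_0=d^2c$. Each $z_f$ then increases by at most $\sigma_t$, and each coordinate of $x^{t+1}$ by at most $\sigma_t/2$. A product of two coordinates increases by at most $\sigma_t$. We may therefore take $\sigma_{t+1}=d^2(c+5\sigma_t)$. Induction gives $\sigma_t\le d^2(6d^2)^tc$, which proves the second claim.

All chain-rule terms are nonnegative, and they obey the same recursion with $c=1$. Terminal scores thus have derivative at most $\sigma_{K-1}\le J$. Terminal features have derivative zero if $K=1$, and at most $\sigma_{K-2}\le J/d^2$ otherwise. ∎

### A.2 Weights rise slowly

At the terminal state, write
$$
q_f=n^{-3}\sum_ke^{\beta s_{f,k}},\qquad \alpha_{f,k}=\frac{n^{-3}e^{\beta s_{f,k}}}{1+q_f}.
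$$
Since $p_f=q_f/(1+q_f)$, the gradient of a batch is $\lambda g^--g^+$, where
$$
g_r^-=\beta\sum_{f\text{ false}}\sum_k\alpha_{f,k}\,\partial_rs_{f,k},\qquad
g_r^+=\beta\sum_{\substack{f\text{ true,}\\ \text{not given}}}\sum_k\frac{\alpha_{f,k}}{q_f}\,\partial_rs_{f,k}. \tag{9}
$$
Here $\partial_rs_{f,k}\ge\mu_{r,f,k}\ge0$, and the first inequality is an equality for the one-step gradient. Both $\sum_k\alpha_{f,k}$ and $\sum_k\alpha_{f,k}/q_f$ are at most one.

For a batch containing $M_B$ facts, let $\pi=M_Bn^3/\varepsilon$. These numbers sum to $P$ over an epoch.

**Lemma 2.** *Every update satisfies*
$$
W_r^{\rm new}\le\max\{\varepsilon,\ W_r-\eta\lambda g_r^-+\eta\pi\}. \tag{10}
$$
*In case (b), this holds with $0$ in place of $\varepsilon$.*

*Proof.* The projection gives $W_r^{\rm new}\le\max\{0,W_r-\eta\lambda g_r^-+\eta g_r^+\}$. In case (b), we have $\beta=\log n\le n^3$ and $J\le1/\varepsilon$. Lemma 1 then gives $g_r^+\le\beta JM_B\le\pi$.

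In case (a), suppose first that $W_r\le\varepsilon/2$. Then $g_r^+\le\beta M$, so $W_r^{\rm new}\le\varepsilon$ by (7). Otherwise, note that $(1+q_f)^{-1}\le n^3e^{-\beta W_r\mu_{r,f,k}}$ for every key $k$. The contribution of a fact $f$ to $g_r^+$ is therefore at most
$$
\sum_k\frac{n^{-3}e^{\beta s_{f,k}}}{q_f}\cdot n^3\beta\mu_{r,f,k}\,e^{-\beta W_r\mu_{r,f,k}}
\le\frac{n^3}{eW_r}\le\frac{n^3}{\varepsilon}.
$$
We used that the first factors sum to one and that $ye^{-y}\le1/e$. Hence $g_r^+\le\pi$. ∎

Put $\widetilde W_r=\max\{W_r,\varepsilon\}$. By Lemma 2, an update raises $\widetilde W_r$ by at most $\eta\pi$. If an iterate $W'$ follows $W$, and the updates between them belong to at most $j$ epochs, then $W'\le W+\varepsilon+j\eta P$. Lemma 1 gives, for every terminal score,
$$
s(W')\le s(W)+J(\varepsilon+j\eta P). \tag{11}
$$

### A.3 False facts stay below the gate

Let $F(W)$ be the largest terminal score of any false training fact, or zero if there is no such score.

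**Lemma 3.** *After $E$ epochs, every iterate satisfies $F(W)\le\delta$.*

*Proof.* Call an epoch *bad* if it ends with $F>\delta/2$, and *good* otherwise.

**1. A bad epoch contains a large decrease.** Take a false fact $f$ attaining $F$ at the end of a bad epoch. Consider the iterate at which its example was processed during that epoch. By (11) with $j=1$, the largest score $s=s_{f,k}$ of $f$ at that iterate exceeds $\delta/4$. The corresponding key has
$$
\alpha_{f,k}\ge\frac{n^{-3}e^{\beta s}}{1+n^{-2}e^{\beta s}}\ge\frac1{2n^3}.
$$
One of the $d^2$ terms of $s$ satisfies $W_r\mu_{r,f,k}\ge\delta/(4d^2)=\delta^2/2$. Thus $W_r\ge\delta^2/2$ and $\mu_{r,f,k}\ge\delta^2/10$. By (9), $g_r^-\ge\beta\kappa$.

By (7), $W_r-\Delta\ge\varepsilon$. Hence (10) gives $\widetilde W_r^{\rm new}\le\widetilde W_r-\Delta+\eta\pi$ at this update.

**2. Runs of bad epochs are short.** During a bad epoch, $\sum_r\widetilde W_r$ falls by at least $\Delta-D\eta P\ge\Delta/2$. This sum lies in $[0,5D]$. A run of consecutive bad epochs therefore has length at most
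$$
Q:=\frac{10D}{\Delta}\le\frac{\delta}{4J\eta P}.
$$
Since $Q+1\le2/\eta\le E$, one of the first $E$ epochs is good.

**3. A short run cannot reach the gate.** Any later iterate is separated from the end of the most recent good epoch by updates from at most $Q+1$ epochs. By (11),
$$
F\le\frac\delta2+J(\varepsilon+\eta P)+JQ\eta P\le\delta. \qquad∎
$$

By monotonicity in $t$, the same bound holds for false scores at all earlier loops. By (8), the corresponding $z_f$ are at most $3/2$, which lies strictly inside the region where $\varphi$ vanishes. Thus, after $E$ epochs,
$$
x_f^t=0\quad\text{and}\quad\partial_rx_f^t=0\qquad\text{for all false training facts $f$, all $r$, and all }t\le K. \tag{12}
$$

### A.4 Valid rules are barely penalized

**Lemma 4.** *In every epoch after the first $2E$, the sum of $\eta\lambda g_r^-$ over the batches is at most $\eta\rho$ for every valid rule $r$.*

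*Proof.* Let $f$ be false and let $r$ be a valid rule with head $h(f)$. At every key of $f$, one premise of $r$ is false. By (12), the feature $\mu_{r,f,k}$ and all its derivatives vanish. In case (a), this gives $g_r^-=0$ and proves the lemma. Now consider case (b).

**1. Invalid weights become negligible.** An invalid rule $r'$ has $\mu_{r',f,k}=1$ at some false fact, because both premises are given. After $E$ epochs, Lemma 3 and $\gamma=1$ give $q_f\le n^{\delta-2}\le1$. Hence $\alpha_{f,k}\ge1/(2n^3)$, and $g_{r'}^-\ge\beta\kappa$ in at least one batch of each epoch.

Let $w_e$ be the weight of $r'$ at the end of epoch $e$. Iterating Lemma 2 through an epoch gives
$$
w_{e+1}\le\max\{w_e-\Delta+\eta P,\ \eta P\}\le\max\{w_e-\Delta/2,\ \eta P\}.
$$
Since $10/\Delta\le Q\le E$, we have $w_e\le\eta P$ for all $e\ge2E$. Every iterate from then on has $W_{r'}\le2\eta P$.

**2. The remaining penalty is small.** For valid $r$ and false $f$, Lemma 1 gives
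$$
\partial_rs_{f,k}=\sum_{r'\text{ invalid}}W_{r'}\,\partial_r\mu_{r',f,k}\le2\eta PJ.
$$
The sum in the lemma is thus at most $2\eta^2\lambda\beta MJP\le2\eta^2\lambda\beta P^2\le\eta\rho$. ∎

### A.5 Proof of Theorem 1

**1. A valid rule with available premises saturates.** Work after the first $2E$ epochs. Suppose that, from the start of some epoch onward, a valid rule $r$ has $\mu_{r,f,k}=1$ at a fixed fact $f$ that is true and not given.

By (12), each token has at most $\omega$ nonzero coordinates. All terminal scores are therefore at most $5\omega^2$, and $q_f\le n^{5\gamma\omega^2-2}$. Consequently,
$$
\frac{\alpha_{f,k}}{q_f}\ge\frac{n^{-3}}{q_f(1+q_f)}\ge\frac{n\rho}{2}\ge2\rho.
$$
In each epoch, the terms $\eta g_r^+$ sum to at least $2\eta\rho$. By Lemma 4, the terms $\eta\lambda g_r^-$ sum to at most $\eta\rho$.

If the weight is never clipped at $5$ during an epoch, it gains at least $\eta\rho$. If it is clipped, it ends the epoch at or above $5-\eta\rho$. After $E$ further epochs, it is therefore at least $5-\eta\rho$ at every epoch boundary, and at least $5-2\eta\rho\ge9/2$ at every iterate.

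**2. Premises become available in order.** Let $U_t$ be the set of valid rules that, for some $i$, fire at a fact outside $X_i$ from $X_i^t$. Put $U_{-1}=\varnothing$. These sets increase with $t$, and $U_{K-1}=R_-$.

We claim that, for $0\le t\le K$, all rules in $U_{t-1}$ have weight at least $9/2$ at every iterate after $(t+2)E$ epochs. The claim is empty for $t=0$. Assume it for some $t\le K-1$.

Then $x^j=1$ on $X_i^j$ for all $j\le t$, by induction on $j$. Indeed, for $j<t$, a fact in $X_i^{j+1}\setminus X_i$ is produced from $X_i^j$ by a rule in $U_j\subseteq U_{t-1}$. It has a score of at least $9/2$, so its gate is fully open by (8).

Monotonicity in the loop index now gives $x^{K-1}=1$ on $X_i^t$. Step 1 therefore applies to every rule in $U_t$ and proves the claim for $t+1$. The case $t=K$ is the first inequality in (4).

**3. Refuted rules remain small.** We have also shown that $x^{K-1}=1$ on $X_i^{K-1}$ after $(K+1)E$ epochs. Every $r\notin R_+$ then has $\mu_{r,f,k}=1$ at a false fact. Lemma 3 gives $W_r\le F(W)\le\delta$, which is the second inequality in (4). ∎

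## Appendix B Extrapolation: Proofs

### B.1 Proof of Proposition 2

Both inequalities are equalities at $T=0$. Assume they hold at depth $t$. Given facts always have state one, so let $f\notin X$.

If $f\in R_-^{t+1}(X)$, some rule in $R_-$ has both premises equal to one at a key of $f$. By (4) and (8), $z_f\ge9/2$. After perturbation it is at least $4$, so $x_f^{t+1}=1$.

If $f\notin R_+^{t+1}(X)$, every rule in $R_+$ has feature zero at every key of $f$. Each score is then at most $d^2\cdot1/(2d^2)=1/2$, and $z_f\le3/2$. After perturbation it is at most $2$, so $x_f^{t+1}=0$. ∎

### B.2 Proof of Theorem 2

On an easy example, $R_*\subseteq R_{\rm val}$ implies $X_i^{K-1}=Y_i$. Every valid rule that produces a non-given fact during these rounds belongs to $R_-$. Hence $R_-^{K-1}(X_i)=Y_i$. Valid rules never leave $Y_i$, so $R_-$ is consistent.

The program $R_+$ contains $R_*$, and none of its rules fires at a false fact from $X_i^{K-1}=Y_i$. It is therefore consistent as well.

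For a determined instance, it follows that $R_-^\infty(X)=R_+^\infty(X)=Y$. Both claims about $\widehat Y(T)$ now follow from (5). Each round before the limit adds a fact, so $\mathsf{Hard}_{R_-}(X)\le|Y\setminus X|$. If $R_*\subseteq R_-$, then $R_*^t(X)\subseteq R_-^t(X)\subseteq Y$ for every $t$, which proves the last claim. ∎

### B.3 Proof of Theorem 3

A program with $\operatorname{err}(R)\ge\theta$ is consistent with probability at most $e^{-m\theta}=\zeta2^{-D}$. There are $2^D$ programs. With probability at least $1-\zeta$, every consistent program therefore has error below $\theta$. This proves the second statement.

By Appendix B.2, both $R_-$ and $R_+$ are consistent. By (5), the block solves an instance at all large depths whenever both programs answer it correctly. A union bound proves the first statement. ∎

## Appendix C Proof of Proposition 1

**(i) Ordinary cross-entropy with a low gate.** Use the format of Example 2 with $n=21$. Train on the disjoint union of a $16$-cycle and a $5$-cycle.

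Every vertex has degree two. All pairs at distance at least three, including the disconnected pairs, therefore have the same multiset of first-loop scores. Let $q$ be their common value of $q_f$. Of these ordered pairs, $176$ are connected and $160$ are disconnected. The remaining true facts contribute nonpositively to the gradient, so
$$
\frac1\beta\,\frac{\partial\mathcal L}{\partial W_{\top\top}}\le\frac{160q-176}{1+q}.
$$
At a fixed point of the projected update, either this derivative is nonnegative or $W_{\top\top}=5$. Both alternatives give $q>1$. Every disconnected pair then has $z_f>3$ and $x_f^1>1/2$. By monotonicity, it is predicted connected for all $T\ge1$. The prediction at $T=0$ is also wrong, so the window is empty.

**(ii) A trap for the full gradient.** Take $d=2$, $H=1$, $n=4$, and five tokens $u_1,\dots,u_5$. The given facts are $(u_1,1)$ and $(u_2,2)$. Only three facts have keys:

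| Fact | Keys |
|---|---|
| $f_3=(u_3,2)$ | $(u_1,u_1)$ and $(u_2,u_2)$ |
| $f_4=(u_4,2)$ | $(u_1,u_1)$ |
| $f_5=(u_5,2)$ | $(u_4,u_4)$ |

The target is the single rule $(1,1)$. Thus $Y=X\cup\{f_3,f_4\}$, and the hardness is one. Write $a=W_{11}$, $b=W_{22}$, and $y=\varphi(a)$. For $K=2$,
$$
\mathcal L=\log\Big(1+\frac1{4^{a-3}+4^{b-3}}\Big)+\log(1+4^{3-a})+\lambda\log\big(1+4^{by^2-3}\big).
$$

Set $\tau=\lambda^{-3/4}$ and $Z=\{W\in\Omega:a\le2+2\tau,\ b\ge4\}$. On $Z$ we have $y\le\tau$. There are absolute constants $c,C>0$ such that, for all large $\lambda$, the following hold on $Z$:
$$
\partial_b\mathcal L\le-c+C\lambda\tau^2<0,\qquad
\partial_a\mathcal L\ge-C,\qquad
\partial_a\mathcal L\ge-C+c\lambda\tau>0\ \text{ if }a\ge2+\tau.
$$
The last bound uses $y\ge\tau/2$, $\varphi'(a)=1/2$, and $b\ge4$.

An update from $Z$ therefore does not decrease $b$. It decreases $a$ if $a\ge2+\tau$, and otherwise raises $a$ by at most $C/\lambda\le\tau$. Hence $Z$ is invariant.

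On $Z$, the true fact $f_4$ has state at most $\tau<1/2$ at every depth, so the window is empty. Finally, $Z$ contains $\{a\le2,\ b\ge4\}$, which occupies $2/25$ of $\Omega$. ∎
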